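# Simulation Selection Without a Prior: Sharp Minimax Guarantees for Many Normal Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager simulates $k$ alternatives and then implements one. Outputs are independent and normal, with known variances and arbitrary unknown means. We determine the best worst-case performance of adaptive procedures, including its constant, as $k\to\infty$. Suppose that replications have variance $\sigma^2$ and unit duration. With $n$ replications and $n/k\to\infty$, the minimax expected opportunity cost is asymptotic to $\sigma\sqrt{k/(en)}$. With $n/k>1$ fixed, the minimax risk converges to that of a one-sided sequential test for a single alternative. With sampling cost $c$, discount rate $\delta$, optional stopping, and a known lower bound $\bar\theta$ on the best mean, the largest expected net present value that can be guaranteed is $\bar\theta-(1+o(1))\Gamma$. Here $\Gamma^3=2k\sigma^2(c+\delta(\bar\theta-\Gamma))$, and we assume $\Gamma/\sigma\to0$. The first and third results extend to unequal variances and run times when no alternative has a nonvanishing share of the workload.

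---

A manager who compares projects by simulation wants to know how much of the best project's value the study will capture, and how long the study should run. Chick and Gans (2009) pose this as a Bayesian problem of maximizing expected net present value (NPV). They solve a diffusion approximation for one project, and give bounds and heuristics for several. Their answers require a prior for each project. We ask what can be guaranteed without one.

With many alternatives, the question has closed-form answers. The hardest case is one better alternative hidden among many tied ones. A budget of $n$ replications forces the analyst to dismiss a tied alternative after $n/k$ replications, on average. Any sequential test that does so also dismisses an alternative that is better by $\Delta$ with probability at least
$$\exp\{-n\Delta^2/(2k\sigma^2)\}.$$
We show that, in the limit, no other configuration is harder. A procedure can attain the resulting minimax bound without knowing the level, range or gaps of the means.

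Section 1 reviews earlier work, and §2 defines the problem. Section 3 specifies two selection procedures. Section 4 gives the minimax risk for a given budget or precision. Section 5 treats discounting and optional stopping, and §6 lists what remains open. The Appendix contains the proofs.

## 1. Related Work

Chick et al. (2026) distinguish fixed-budget, fixed-precision and economic formulations of selection. For the frequentist economic formulation, they give one- and two-stage procedures and a sequential heuristic. Adusumilli (2022) finds the minimax sequential policy for two alternatives with costly sampling.

For general $k$, the minimax orders are known. Expected opportunity cost, or simple regret, has order $\sqrt{k/n}$ (Audibert and Bubeck 2009, Bubeck et al. 2011). Selection within $\Delta$ of the best with probability $1-\alpha$ takes order $k\Delta^{-2}\log(1/\alpha)$ replications (Mannor and Tsitsiklis 2004, Even-Dar et al. 2006). Hong et al. (2022) and Li et al. (2025) give simulation procedures whose budgets have the optimal order in $k$.

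The closest result on constants is that of Hassidim et al. (2020). They obtain the leading fixed-precision constant for bounded outputs when $\alpha\to0$ and $k$ is large. Opportunity cost is governed by error probabilities that do not vanish, so that limit does not determine it. To our knowledge, the constants below for opportunity cost, fixed $\alpha$ and worst-case NPV are new.

We borrow several ideas:

- The one-sided test and its information bound go back to Wald (1947). Malloy and Nowak (2014) use sequential tests to screen many populations.
- Hassidim et al. (2020) add a random subset to a shortlist in order to handle many nearly best alternatives.
- Audibert and Bubeck (2009) and Li et al. (2025) analyze index rules through the lowest value of the best alternative's index. Liu et al. (2020) study indices whose bonus is inversely proportional to the sample size.
- Search between two known distributions is studied by Posner and Rumsey (1966), Lai et al. (2011), Katehakis et al. (2026), and the preprint *Yes, Follow the Leader!* (2027). Section 5 uses such a search problem as its least favorable case.

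## 2. The Simulation Selection Problem Without a Prior

Replications of alternative $i=1,\ldots,k$ are $\mathtt{Normal}(\theta_i,\sigma_i^2)$ and take $d_i>0$ units of time each. All outputs are independent. The $\sigma_i>0$ and $d_i$ are known, and $\theta\in\mathbb R^k$ is unknown. Let $Y_i(t)$ be the sum of the first $t$ outputs of $i$.

A *policy* is a non-anticipative, possibly randomized rule that runs replications one at a time, stops almost surely, and selects an alternative $I$. If it runs $N_i$ replications of $i$, its duration and opportunity cost are
$$D=\sum_i d_iN_i,\qquad G=\theta^*-\theta_I,\qquad\text{where }\theta^*=\max_i\theta_i.$$
Define the total workload and the workload shares by
$$v=\sum_i d_i\sigma_i^2,\qquad w_i=d_i\sigma_i^2/v,\qquad w=\max_i w_i.$$
For a time budget $n$, set
$$u=\sqrt{v/n},\qquad h=u^2/\sigma_{\min}^2,\qquad\text{where }\sigma_{\min}=\min_i\sigma_i.$$
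Thus $u$ is the standard error obtained when the budget is divided so that all sample means are equally precise. When $d_i=1$ and $\sigma_i=\sigma$, we have $w=1/k$, $h=k/n$ and $u=\sigma\sqrt{k/n}$.

A *loss* is a nondecreasing, right-continuous function $L\not\equiv0$ on $[0,\infty)$ such that $L(0)=0$ and, for some constant $A$,
$$L(x+y)\le L(x)+A(1+y),\qquad x,y\ge0. \tag{1}$$
The main examples are $L(x)=x$ and $L(x)=\mathbf 1\{x\ge x_0\}$ with $x_0>0$. Both are log-concave.

## 3. Simulation Selection Procedures

This section describes an index rule that has the right order for every $k$. It then adds the screening step that gives the sharp constant.

### 3.1. An Index Rule

**Procedure IDX (budget $n$).**

1. Set $a=\sqrt{n/(2v)}$, and run one replication of each alternative.
2. Find an alternative that maximizes $(Y_i(N_i)+a\sigma_i^2)/N_i$. If its next replication fits in the budget, run it and repeat this step.
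3. Select $i$ with probability proportional to $d_i(N_i-1)$.

For equal variances and unit durations, this index has a familiar form. It is the approximate Gittins index given by the branch $b_1(s)=s/\sqrt2$ of Chick and Gans (2009, Eq. (EC.24)), with a flat prior and discount rate $k/n$. That branch comes from Chang and Lai (1987).

**LEMMA 1.** *If $h<1/2$, then for every $k$ and $\theta$, Procedure IDX satisfies*
$$\mathrm E_\theta G\le u\,\frac{\sqrt2+(3h)^{1/4}}{1-2h}.$$
*In particular, $\mathrm E_\theta G\le3u$ when $h\le1/8$.*

### 3.2. Screening to a Shortlist

A *boundary test* for a sequence with partial sums $Y(t)$ is specified by a probability $p_0$ and a function $g$ with values in $[-\infty,\infty]$. With probability $p_0$ it stops at $T=0$. Otherwise,
$$T=\inf\{t\ge1:Y(t)\le g(t)\}.$$
Stopping means that the alternative is dismissed. For a test, $\mathrm P_x$ and $\mathrm E_x$ refer to observations with mean $x$.

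The next procedure applies such tests against a level that it lowers as the budget permits. Its inputs are:

- a test $T_i$, with parameters $(p_0,g_i)$, for observations of variance $\sigma_i^2$;
- integer caps $K_i\ge1$ and a fraction $p\in(0,1)$;
- budgets $n_1\ge\sum_i d_i$ and $n_2$;
- a rule for naming a reserve alternative $J$.

**Procedure SCR.**

1. Set aside each alternative independently with probability $p_0$. Run one replication of each remaining alternative.
2. WHILE some remaining alternative has $N_i<K_i$, DO:

   (a) Among those alternatives, find one that maximizes $(Y_i(N_i)-g_i(N_i))/N_i$.

   (b) If its next replication would take the time spent in Steps 1–2 above $n_1$, go to Step 3. Otherwise run it.

3. Form a shortlist from $J$, all alternatives with $N_i=K_i$, and a uniformly random set of $\lceil pk\rceil$ alternatives.
4. Apply IDX to the shortlist, with budget $n_2$ and fresh replications.

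Let $G_0$ be $\theta^*$ minus the largest mean on the shortlist, and let $*$ denote a best alternative.

**LEMMA 2.** *Fix $\theta$, an integer $1\le j\le k$, and $\eta\ge0$. Let $z$ be $\theta^*$ minus the $j$th largest mean. Put $B=\max_i d_iK_i$, and suppose that*
$$\beta=n_1-\sum_i d_i\mathrm E_\eta T_i-jB>0.$$
*Then there are events $F$ and $H$ such that $G_0\le z\mathbf 1_H$ outside $F$, and*
$$\mathrm P(F)\le e^{-pj}+n_1B/\beta^2,\qquad \mathrm P(H)=\mathrm P_{z+\eta}(T_*<\infty).$$
*These events depend only on the output streams for Steps 1–2 and the random draws in Steps 1 and 3.*

Linear boundaries give an explicit guarantee.

**LEMMA 3.** *Let $\mu,\varepsilon>0$ satisfy $a=\mu(1-8\varepsilon)-\varepsilon>0$. Suppose that $w\le\varepsilon^8$ and $h\le\varepsilon^2$. There is a policy with $D\le n$ such that, for every $\theta$,*
$$G/u\le z\mathbf 1_H+\xi,\qquad \mathrm P(H)\le\min\{1,e^{-2a(z-\mu)}\},\qquad \mathrm E\xi\le7\varepsilon,$$
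*for some number $z=z(\theta)\ge0$, event $H$, and random variable $\xi\ge0$.*

## 4. Minimax Risk with Many Alternatives

### 4.1. Many Replications per Alternative

Define
$$R_L=\inf_{\text{policies with }D\le n}\ \sup_{\theta\in\mathbb R^k}\mathrm E_\theta L(G/u).$$
Let $\underline R_L\le R_L$ be the same infimum over policies with $\mathrm E_\theta D\le n$ for every $\theta$.

**THEOREM 1.** *Let $L$ be a loss.*

*(a) For every instance and every $x>0$,*
$$\underline R_L\ge L(x)\left(e^{-x^2/2-x\sqrt w}-w\right).$$

*(b) If $L$ is log-concave, then along any sequence of instances with $w\to0$ and $h\to0$,*
$$\lim R_L=\lim\underline R_L=\max_{x>0}L(x)e^{-x^2/2}.$$

*(c) If $L(x)=x$ and $\varepsilon=\max\{w^{1/8},h^{1/2}\}<1/10$, then $R_L\le e^{-1/2}/(1-10\varepsilon)+7\varepsilon$.*

No relation between the rates of $w$ and $h$ is required. In this limit, the minimax expected opportunity cost is
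$$(1+o(1))\sqrt{\frac{\sum_i d_i\sigma_i^2}{e\,n}}.$$
The zero–one loss gives the corresponding fixed-precision result.

**COROLLARY 1.** *Fix $\alpha\in(0,1)$, and let $w\to0$ and $\Delta/\sigma_{\min}\to0$. The budget needed to guarantee $\mathrm P_\theta(G\ge\Delta)\le\alpha$ for every $\theta$ is*
$$(1+o(1))\,\frac{2v\log(1/\alpha)}{\Delta^2}.$$
*This holds both for a hard budget and for a bound on worst-case expected duration.*

### 4.2. A Fixed Number of Replications per Alternative

Studies of large problems often hold $n/k$ fixed, so that the discreteness of replications matters. The selection problem still reduces to a problem with one alternative, and the loss need not be log-concave.

Let $T$ range over randomized stopping times, with values in $\{0,1,\ldots,\infty\}$, for independent $\mathtt{Normal}(x,1)$ observations. Define
$$\mathcal R(T)=\sup_{x>0}L(x)\mathrm P_x(T<\infty),\qquad \rho_L(\tau)=\inf\{\mathcal R(T):\mathrm E_0T\le\tau\}.$$
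The next lemma shows that boundary tests suffice. It uses the usual construction of a boundary with a prescribed first-passage law (cf. Anulova 1980).

**LEMMA 4.** *Fix a loss $L$ and $\mu>0$. There are numbers $\gamma_K\to0$ with the following property. For every $T$ and integer $K\ge1$, some boundary test $\tilde T$ with $p_0=\mathrm P(T=0)$ satisfies*
$$\lim_{\eta\downarrow0}\mathrm E_\eta\tilde T=\mathrm E_0\tilde T\le\mathrm E_0\min\{T,K+1\}+\gamma_K,$$
$$\mathcal R(\tilde T)\le\mathcal R(T)+L(2\mu)+\gamma_K.$$

**THEOREM 2.** *Let $d_i=\sigma_i=1$, let $L$ be a loss, and fix $\tau>1$. Then*
$$\lim_{k\to\infty}\ \inf_{\text{policies with }D\le\tau k}\ \sup_{\theta\in\mathbb R^k}\mathrm E_\theta L(G)=\rho_L(\tau).$$
*The limit is the same under the constraint $\sup_\theta\mathrm E_\theta D\le\tau k$.*

## 5. Discounted Rewards and Optional Stopping

This section removes the budget and adopts the economic objective of Chick and Gans (2009). Simulation costs $c\ge0$ per unit of time, and cash flows are discounted at rate $\delta\ge0$.

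Some information about the means is necessary, since all of them could be arbitrarily low. We assume only that some alternative is worth at least $\bar\theta$. The best guarantee is then
$$V^*=\sup_{\text{policies}}\ \inf_{\theta:\,\theta^*\ge\bar\theta}\ \mathrm E_\theta\left[e^{-\delta D}\theta_I-c\int_0^De^{-\delta t}dt\right].$$

**THEOREM 3.** *Suppose that $c+\delta\bar\theta>0$, and let $\Gamma$ be the unique positive solution of*
$$\Gamma^3=2v\left(c+\delta(\bar\theta-\Gamma)\right). \tag{2}$$
*Along any sequence of instances with $w\to0$ and $\Gamma/\sigma_{\min}\to0$,*
$$V^*=\bar\theta-(1+o(1))\Gamma.$$
*The parameters $c$, $\delta$ and $\bar\theta$ may vary along the sequence.*

Equation (2) is an indifference condition. Suppose that one alternative is worth $\bar\theta$ and the rest are worth $\bar\theta-\Gamma$. An efficient search finds the good one at rate $\Gamma^2/(2v)$, and success gains $\Gamma$. Meanwhile, sampling and delay cost $c+\delta(\bar\theta-\Gamma)$ per unit of time.

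If $\Gamma\le\bar\theta$, every alternative in these configurations has a nonnegative value. An option to do nothing then leaves the theorem unchanged.

Without the benchmark $\bar\theta$, we can bound the undiscounted total cost studied by Chick et al. (2026).

**COROLLARY 2.** *Let $c>0$, $w\to0$ and $(cv)^{1/3}/\sigma_{\min}\to0$. Then*
$$2^{1/3}-o(1)\ \le\ \frac{\inf_{\text{policies}}\sup_\theta\mathrm E_\theta[G+cD]}{(cv)^{1/3}}\ \le\ \frac{3}{(4e)^{1/3}}+o(1).$$
*The upper constant is exact among policies that fix a budget in advance and pay for all of it. It is attained with $n=(v/(4ec^2))^{1/3}$.*

The two constants are about $1.260$ and $1.354$. In this limit, optional stopping therefore lowers worst-case total cost by less than 7%.

## 6. Discussion

The sharp results assume independent normal outputs with known variances, and they are asymptotic in $k$. The proved convergence rate is slow: Theorem 1(c) applies only when $k>10^8$. For problems of ordinary size, the relevant statements are Lemma 1 and Theorem 1(a).

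We have not determined the exact constant in Corollary 2 for policies with optional stopping, or the minimax risk for a fixed $k\ge3$. The results also do not identify an optimal policy for a given prior.

## Appendix: Mathematical Proofs

We use two elementary facts. First, if $e_1,e_2,\ldots$ are independent $\mathtt{Normal}(0,\sigma^2)$ and $a,y>0$, then
$$\mathrm P\{e_1+\cdots+e_t\le-yt-a\sigma^2\text{ for some }t\}\le e^{-2ay}. \tag{3}$$
This is the maximal inequality for the martingale $\exp\{-2y\sigma^{-2}(e_1+\cdots+e_t+yt)\}$.

Second, for $y,\xi\ge0$ and $\eta>0$,
$$L(y+\xi)\le L(y+\eta)+A(1+1/\eta)\xi. \tag{4}$$
This follows from monotonicity if $\xi\le\eta$, and from (1) otherwise.

**Proof of Lemma 1.** We have $\sum_i d_i\le v/\sigma_{\min}^2=nh$. Step 1 is therefore feasible, and at termination
$$\sum_i d_i(N_i-1)\ge n(1-2h).$$
Write $e_{it}$ for the $t$th output of $i$ minus $\theta_i$. Let
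$$Z=\Big(\theta^*-\inf_{t\ge1}\frac{Y_*(t)+a\sigma_*^2}{t}\Big)^+.$$
By (3), $\mathrm EZ\le1/(2a)$.

If $N_i\ge2$, the index of $i$ was at least $\theta^*-Z$ just before its last replication. Hence
$$(N_i-1)(\theta^*-\theta_i)\le(N_i-1)Z+a\sigma_i^2+\sum_{t<N_i}e_{it}. \tag{5}$$
This also holds when $N_i=1$.

The event $\{N_i\ge t\}$ is independent of $e_{it}$. Therefore $\mathrm E\sum_{t\le N_i}e_{it}=0$, and
$$\mathrm E\sum_{t<N_i}e_{it}=-\mathrm Ee_{iN_i}\le\Big(\mathrm E\sum_{t\le N_i}e_{it}^4\Big)^{1/4}=\sigma_i(3\mathrm EN_i)^{1/4}.$$
Hölder's inequality gives
$$\sum_i d_i\sigma_i(\mathrm EN_i)^{1/4}\le n^{1/4}\Big(\sum_i d_i\sigma_i^{4/3}\Big)^{3/4}\le n^{1/4}v^{3/4}\sigma_{\min}^{-1/2}=nuh^{1/4}.$$
Multiply (5) by $d_i$, sum over $i$, and use the selection probabilities in Step 3. We obtain
$$n(1-2h)\,\mathrm EG\le\frac n{2a}+av+nu(3h)^{1/4}=nu\left(\sqrt2+(3h)^{1/4}\right).\qquad\square$$

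**Proof of Lemma 2.** Put $\ell=\theta^*-z-\eta$. Let $T_i'$ be test $i$ applied to the infinite output stream of $i$, with $\ell$ subtracted from each output. Take $T_i'=0$ if $i$ is set aside. Otherwise, $T_i'$ is the first sample size at which the index of $i$ is at most $\ell$. The $T_i'$ are independent.

For all but at most $j$ alternatives, the shifted mean is at most $\eta$. Lowering the mean makes a boundary test stop no later on each path. Thus
$$Q=\sum_i d_i\min\{T_i',K_i\}$$
has mean at most $n_1-\beta$. Its summands lie in $[0,B]$, so its variance is at most $n_1B$.

Let $F$ be the event that $Q>n_1$ or that the random set in Step 3 misses the $j$ best alternatives. The first event has probability at most $n_1B/\beta^2$, by Chebyshev's inequality. The second has probability at most $(1-p)^j\le e^{-pj}$. Outside $F$, we have $G_0\le z$.

Let $H=\{T_*'<\infty\}$, which has the stated probability, and suppose that neither $F$ nor $H$ occurs. While $N_*<K_*$, the alternative chosen in Step 2 has an index above $\ell$. By induction, $N_i\le\min\{T_i',K_i\}$ for all $i$, even after the proposed replication is counted. Since $Q\le n_1$, the budget cannot end Step 2 before $N_*=K_*$. Hence $G_0=0$. $\square$

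**Proof of Lemma 3.** Divide outputs by $u$ and durations by $n$. Then $n=v=u=1$, $d_i\sigma_i^2=w_i$ and $\sigma_i^{-2}\le h$. Note that $a>0$ implies $\varepsilon<1/8$.

Choose $J$ by a separate run of IDX on all alternatives, with budget $\varepsilon$. Since $h/\varepsilon\le1/8$, Lemma 1 gives $\mathrm E(\theta^*-\theta_J)\le3\varepsilon^{-1/2}$. Then run SCR on fresh outputs, with
$$p_0=0,\quad g_i(t)=\mu t-a\sigma_i^2,\quad K_i=\lceil\sigma_i^2\varepsilon^{-3}\rceil,\quad p=\varepsilon^3,\quad n_1=1-2\varepsilon,\quad n_2=\varepsilon.$$
The total duration is at most 1.

Under mean zero, $T_i$ is the first passage over $a\sigma_i^2$ of a random walk with increments $W\sim\mathtt{Normal}(\mu,\sigma_i^2)$. The normal mean residual life is decreasing, so the expected overshoot is at most $\mathrm E[W\mid W\ge0]\le\mu+\sigma_i$. Wald's identity gives
$$\sum_i d_i\mathrm E_0T_i\le\sum_i d_i\Big(1+\frac{a\sigma_i^2+\sigma_i}{\mu}\Big)\le h+\frac{a+\sqrt h}{\mu}\le1-7\varepsilon.$$

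Apply Lemma 2 with $\eta=0$ and $j=\lceil\varepsilon^{-4}\rceil$. This is allowed because $k\ge1/w\ge\varepsilon^{-8}$. We have $B\le2w\varepsilon^{-3}\le2\varepsilon^5$ and $jB\le4\varepsilon$, so $\beta\ge\varepsilon$. Consequently,
$$\mathrm P(F)\le e^{-1/\varepsilon}+2\varepsilon^3\le3\varepsilon^3.$$
The bound on $\mathrm P(H)$ follows from (3). Since $J$ is independent of $F$,
$$\mathrm E[(\theta^*-\theta_J)\mathbf 1_F]\le9\varepsilon^{5/2}\le\varepsilon.$$

An alternative that reaches its cap uses time at least $w_i\varepsilon^{-3}$. Such alternatives therefore have total workload at most $\varepsilon^3$. The random set has expected workload at most $p+1/k$, and $J$ has workload at most $w$. The shortlist's expected workload is thus at most $4\varepsilon^3$.

Lemma 1 applies in Step 4 because $h/\varepsilon\le1/8$. With Jensen's inequality, it gives
$$\mathrm E(G-G_0)\le3\sqrt{4\varepsilon^3/\varepsilon}=6\varepsilon.$$
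Take $\xi=(G-G_0)+(\theta^*-\theta_J)\mathbf 1_F$. $\square$

**Proof of Theorem 1.** We again normalize $n=v=u=1$.

For (a), let $\mathrm P^0$ be the law when all means are zero. Let $\mathrm P^i$ be the law when $\theta_i=x$ and the other means are zero. Put $M_i=d_iY_i(N_i)$. The likelihood ratio $\Lambda_i$ of $\mathrm P^i$ to $\mathrm P^0$ at stopping satisfies
$$w_i\log\Lambda_i=xM_i-x^2d_iN_i/2.$$
Apply the weighted arithmetic–geometric mean inequality, with $\Lambda_I$ replaced by 1. This gives
$$\sum_{i\ne I}w_i\Lambda_i\ge\exp\Big\{x\sum_{i\ne I}M_i-\frac{x^2D}{2}\Big\}-w. \tag{6}$$
Since $\mathrm E^0D\le1$, Wald's identities give $\mathrm E^0M_i=0$ and
$$\mathrm E^0M_I^2\le\sum_i\mathrm E^0M_i^2=\sum_i w_id_i\mathrm E^0N_i\le w.$$
Hence $\mathrm E^0\sum_{i\ne I}M_i\ge-\sqrt w$. By (6) and Jensen's inequality,
$$\sum_i w_i\mathrm P^i(I\ne i)=\mathrm E^0\sum_{i\ne I}w_i\Lambda_i\ge e^{-x\sqrt w-x^2/2}-w.$$
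An incorrect selection under $\mathrm P^i$ loses $L(x)$, which proves (a).

For (b), the function $L(x)e^{-x^2/2}$ is upper semicontinuous and vanishes at zero and infinity. Let $\lambda>0$ maximize it. Part (a) with $x=\lambda$ gives the lower limit.

The concave function $\log L$ lies below $\log L(\lambda)+(x^2-\lambda^2)/2$ and touches it at $\lambda$. It therefore lies below the tangent there:
$$L(x)\le L(\lambda)e^{\lambda(x-\lambda)},\qquad x\ge0. \tag{7}$$
Use Lemma 3 with $\mu=\lambda/2$ and $\varepsilon=\max\{w^{1/8},h^{1/2}\}$. By (4), for every $\eta>0$,
$$R_L\le L(\eta)+\sup_{z\ge0}L(z+\eta)\min\{1,e^{-2a(z-\mu)}\}+7A(1+1/\eta)\varepsilon.$$
As $\varepsilon\to0$, we have $a\to\lambda/2$. The expression under the supremum converges uniformly in $z$, because $L$ grows at most linearly. By (7),
$$\limsup R_L\le L(\eta)+e^{\lambda\eta}L(\lambda)e^{-\lambda^2/2}.$$
Letting $\eta\downarrow0$ proves (b).

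For (c), take $\mu=1/2$, so that $a=1/2-5\varepsilon$. Lemma 3 gives
$$R_L\le\sup_{z\ge0}ze^{-2a(z-1/2)}+7\varepsilon=\frac{e^{a-1}}{2a}+7\varepsilon\le\frac{e^{-1/2}}{1-10\varepsilon}+7\varepsilon.\qquad\square$$

**Proof of Corollary 1.** Fix $x_0>0$, and take $n=vx_0^2/\Delta^2$ and $L(x)=\mathbf 1\{x\ge x_0\}$. Then $u=\Delta/x_0$ and $h\to0$. Under either budget constraint, the minimax value of $\mathrm P(G\ge\Delta)$ tends to $e^{-x_0^2/2}$. Choose $x_0$ just above and just below $\sqrt{2\log(1/\alpha)}$, and use monotonicity in the budget. $\square$

**Proof of Lemma 4.** Choose $g(1),\ldots,g(K)$ successively so that $\mathrm P_0(\tilde T>t)=\mathrm P_0(T>t)$ for $t\le K$. This is possible because the surviving partial sums have no atoms for $t\ge1$. For $t>K$, set $g(t)=\mu t$.

Let $\nu_t$ and $\tilde\nu_t$ be the subprobability laws under $\mathrm P_0$ of $Y(t)$ on $\{T>t\}$ and on $\{\tilde T>t\}$. We claim that
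$$\nu_t(y,\infty)\le\tilde\nu_t(y,\infty)\qquad\text{for all }y\text{ and }t\le K.$$
The measures agree at $t=0$. Convolution with the standard normal law $\phi$ preserves the inequality. Since $\tilde T$ removes the lowest mass at each step,
$$\nu_{t+1}(y,\infty)\le\min\{\mathrm P_0(T>t+1),\,(\tilde\nu_t*\phi)(y,\infty)\}=\tilde\nu_{t+1}(y,\infty).$$
This proves the claim. For $x>0$, the likelihood ratio at time $K$ increases with $Y(K)$. It follows that $\mathrm P_x(\tilde T\le K)\le\mathrm P_x(T\le K)$.

For $t>K$ and $0\le\eta\le\mu/2$, we have $\mathrm P_\eta(\tilde T>t)\le e^{-t\mu^2/8}$. Summing over $t$ gives the bound on $\mathrm E_0\tilde T$. Dominated convergence gives continuity at $\eta=0$.

For $x<2\mu$, the loss is at most $L(2\mu)$. For $x\ge2\mu$,
$$L(x)\mathrm P_x(K<\tilde T<\infty)\le A(1+x)\sum_{t>K}e^{-tx^2/8}.$$
The right side tends to zero as $K\to\infty$, uniformly in $x\ge2\mu$. None of these error bounds depends on $T$. $\square$

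**Proof of Theorem 2.** The boundary test with $p_0=0$ and $g(t)=\mu t$ has finite risk, and its mean duration under $\mathrm P_0$ tends to 1 as $\mu\to\infty$. Thus $\rho_L$ is finite on $(1,\infty)$. It is convex, because tests can be mixed, and so it is continuous there.

*Lower bound.* Take a policy with expected duration at most $\tau k$ and worst-case risk $r$. We construct a test for one sequence. Choose a uniformly random position $i^\circ$, supply the sequence as that alternative's output, and generate all other outputs with mean zero. Set $T=N_{i^\circ}$ if $I\ne i^\circ$, and $T=\infty$ otherwise.

The event $\{T=t\}$ depends only on the first $t$ observations and the auxiliary randomness. Thus $T$ is a randomized stopping time, and $\mathcal R(T)\le r$. Since $\mathrm P_0(I=i^\circ)=1/k$,
$$\mathrm E_0\min\{T,K+1\}\le\tau+(K+1)/k.$$
Lemma 4 now gives
$$\rho_L\big(\tau+(K+1)/k+\gamma_K\big)\le r+L(2\mu)+\gamma_K.$$
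Let $k\to\infty$, then $K\to\infty$, and then $\mu\downarrow0$.

*Upper bound.* Fix $0<\varepsilon<(\tau-1)/4$. By Lemma 4, there are a boundary test $\tilde T$ and an $\eta>0$ such that
$$\mathrm E_\eta\tilde T\le\tau-3\varepsilon,\qquad\mathcal R(\tilde T)\le\rho_L(\tau-4\varepsilon)+\varepsilon,\qquad L(\eta)\le\varepsilon.$$
Run SCR with this test, a common cap $K'$, and
$$p=1/K',\qquad n_1=(\tau-\varepsilon)k,\qquad n_2=\varepsilon k.$$
Let $J$ have the largest output in Step 1, with an arbitrary choice if there are no outputs. Apply Lemma 2 with $j=\lceil\sqrt k\rceil$. For fixed $K'$ and large $k$, we have $\beta\ge\varepsilon k$. Hence $\mathrm P(F)=O(1/k)$, uniformly in $\theta$.

We claim that $\mathrm E[L(G_0+\eta)\mathbf 1_F]\to0$ uniformly. This is immediate if $L$ is bounded. If $L$ is unbounded, finite risk forces $p_0=0$, so every alternative is sampled in Step 1. Then
$$G_0\le\theta^*-\theta_J\le2\max_i|e_{i1}|,$$
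where $e_{i1}$ is the error in the first output of $i$. This bound has second moment $O(\log k)$, and the claim follows from the Cauchy–Schwarz inequality.

For large $k$, the shortlist has at most $(\tau+2)k/K'$ members. If $K'\ge8(\tau+2)/\varepsilon$, Lemma 1 gives
$$\mathrm E(G-G_0)\le3\sqrt{(\tau+2)/(\varepsilon K')}.$$
By (4) and Lemma 2,
$$\mathrm E_\theta L(G)\le L(\eta)+\mathcal R(\tilde T)+3A(1+1/\eta)\sqrt{\frac{\tau+2}{\varepsilon K'}}+o(1),$$
uniformly in $\theta$. Let $k\to\infty$, then $K'\to\infty$, and then $\varepsilon\downarrow0$. $\square$

**Proof of Theorem 3.** We first standardize the problem, then bound all policies, and finally construct one that attains the bound.

Put $V=\bar\theta-\Gamma$. The NPV minus $V$ equals
$$e^{-\delta D}(\theta_I-V)-(c+\delta V)\int_0^De^{-\delta t}dt.$$
Subtract $V$ from all outputs. Measure money in units of $\Gamma$ and time in units of $v/\Gamma^2$. In these units $v=1$, $\theta^*\ge1$ and $\sigma_{\min}\to\infty$. By (2), the objective becomes the expectation of
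$$\Pi=e^{-\kappa D}\theta_I-\frac12\int_0^De^{-\kappa t}dt,$$
where $\kappa\ge0$ is the rescaled discount rate. We show that its maximin value tends to zero, uniformly in $\kappa$.

*No policy does better.* Use the laws $\mathrm P^0$ and $\mathrm P^i$ from the proof of Theorem 1, with $x=1$. Under $\mathrm P^i$,
$$1-\Pi=(\kappa+\tfrac12)\int_0^De^{-\kappa t}dt+e^{-\kappa D}\mathbf 1\{I\ne i\}.$$
Let $M_i(t)$ and $\Lambda_i(t)$ refer to the replications completed by time $t$. Fix a horizon $\bar t$. Truncation and a change of measure give
$$\sum_i w_i\mathrm E^i(1-\Pi)\ge\mathrm E^0\Big[(\kappa+\tfrac12)\int_0^{D\wedge\bar t}e^{-\kappa t}\sum_i w_i\Lambda_i(t)\,dt+\mathbf 1\{D\le\bar t\}e^{-\kappa D}\sum_{i\ne I}w_i\Lambda_i(D)\Big]. \tag{8}$$

Under $\mathrm P^0$, the $M_i$ are orthogonal martingales whose variances at $\bar t$ sum to at most $w\bar t$. By Doob's inequality, with probability at least $1-2\bar t\sqrt w$, every $|M_i|$ and $|\sum_iM_i|$ stays at most $w^{1/4}$ up to time $\bar t$.

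On that event, the arithmetic–geometric mean inequality gives $\sum_iw_i\Lambda_i(t)\ge e^{-w^{1/4}-t/2}$. Together with (6), this bounds the bracket in (8) below by
$$e^{-2w^{1/4}}\left(1-\mathbf 1\{D>\bar t\}e^{-(\kappa+1/2)\bar t}\right)-w\ \ge\ e^{-2w^{1/4}}(1-e^{-\bar t/2})-w.$$
The bracket is nonnegative elsewhere. Letting $w\to0$ and then $\bar t\to\infty$ shows that the maximin value has upper limit at most zero.

*One round of search.* Fix $s\in(0,1)$ and $0<\zeta\le s/8$. We claim that, far enough along the sequence of instances, there is a procedure of duration at most $s$ that returns an alternative $I$ and an estimate $\hat\theta$ with the following properties. For each $\theta$ with $\theta^*\ge1$, there is a number $q=q(\theta)$ such that
$$\mathrm E|\hat\theta-\theta_I|\le\zeta,\qquad\mathrm E(q-\hat\theta)^+\le\zeta, \tag{9}$$
$$\mathrm P(\hat\theta\ge1-\zeta)\ge1-e^{-s/2}-\zeta\qquad\text{if }q<0. \tag{10}$$

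To see this, use Lemma 3 with $n=(1-\varepsilon)s$ and $\mu=\sqrt n/2$, so that $u=n^{-1/2}$. Set $q=\theta^*-uz$. Then $\theta_I\ge q-u\xi$ always, and $\theta_I\ge1-u\xi$ outside $H$. If $q<0$, then $z>2\mu$, so $\mathrm P(H)\le e^{-2a\mu}$. This bound tends to $e^{-s/2}$ as $\varepsilon\to0$, and $u\mathrm E\xi\to0$.

Let $\hat\theta$ average $\lfloor\varepsilon s/d_I\rfloor$ fresh outputs of $I$. Its conditional variance is eventually at most $2w/(\varepsilon s)$. Choosing $\varepsilon$ small and then going far enough along the sequence proves (9) and (10).

*A policy that attains the bound.* Fix an integer $\bar m$, and use independent rounds as follows.

1. In round 1, implement $I$ if $\hat\theta\ge-\sqrt\zeta$.
2. In rounds $2,\ldots,\bar m+1$, implement $I$ if $\hat\theta\ge1-\zeta$.
3. If no alternative has been implemented, select one by IDX with budget 1.

Assign each round a nominal duration $s$, and the final step a nominal duration 1. If $\bar D\ge D$ is the nominal total, then
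$$\Pi\ge e^{-\kappa\bar D}\theta_I^+-\theta_I^--\frac12\int_0^{\bar D}e^{-\kappa t}dt.$$
The right side is 1-Lipschitz in $\theta_I$. Replacing $\theta_I$ by $\hat\theta$ whenever a round ends the search therefore changes its expectation by at most $(\bar m+1)\zeta$. By Lemma 1, the final step contributes at least $-4$ in expectation, given that it is reached.

If $q\ge0$, then by (9) the search passes round 1 with probability at most $\sqrt\zeta$. Hence
$$\mathrm E\Pi\ge-s/2-(\bar m+1)\zeta-\sqrt\zeta\,(5+\bar ms/2).$$

If $q<0$, then by (10) each later round ends the search with probability at least $s/2-s^2/8-\zeta\ge s/4$. The expected number of later rounds is thus at most $4/s$. For $m\ge2$, pair the reward of round $m$ with the cost of round $m+1$. Given that round $m$ is run, this pair contributes in expectation at least
$$e^{-\kappa ms}\left[(1-\zeta)(1-e^{-s/2}-\zeta)-s/2\right]\ge-s^2/8-2\zeta.$$
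The first two rounds cost at most $s$ in total. Therefore
$$\mathrm E\Pi\ge-\frac{3s}2-\sqrt\zeta-(\bar m+1)\zeta-\frac{8\zeta}s-4(1-s/4)^{\bar m}.$$

Both bounds are uniform in $\theta$ and $\kappa$. They can be made arbitrarily close to zero by choosing $s$ small, then $\bar m$ large, and then $\zeta$ small. $\square$

**Proof of Corollary 2.** When $\delta=0$, a policy with worst-case total cost $r$ guarantees an expected NPV of at least $\bar\theta-r$ on $\{\theta^*\ge\bar\theta\}$. Theorem 3, with $\Gamma=(2cv)^{1/3}$, gives the lower bound.

The function $cn+\sqrt{v/(en)}$ has minimum $3(cv/(4e))^{1/3}$, attained at the stated budget. At that budget $h\to0$, so Theorem 1(b) gives the upper bound. Theorem 1(a), with $x=1$, holds for every $n$. It shows that no budget fixed in advance gives a smaller constant. $\square$
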